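\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\Upd}{Upd}

\title{Byzantine-Robust Muon Below the Heterogeneity Floor:\\
The Cost of Arbitrary Accuracy in Trust and in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

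\begin{document}
\maketitle

\begin{abstract}
The theory of Byzantine-robust learning on heterogeneous data stops at two thresholds. With a fraction $\delta$ of Byzantine workers and $(B,\zeta)$-heterogeneous gradients, it requires $\delta B^2$ to be small, and it cannot reach gradient norms below the floor $\sqrt\delta\,\zeta$. We determine what it costs to cross both thresholds for smooth non-convex objectives, in a non-Euclidean framework that includes Muon. The answer is governed by one number, $\cI=\delta(B^2+\zeta^2/\eps^2)$, where $\eps$ is the target accuracy. If the server can obtain a few trusted yes/no comparisons of the loss, then $\widetilde O(1+\cI)$ comparisons in the whole run give an $\eps$-stationary point in $O(L\Delta/\eps^2+\cI)$ rounds, and $\Omega(\cI)$ trusted bits of any kind are necessary. For $B=0$ there is no logarithmic gap: $Q$ bits divide the floor by $\Theta(\sqrt{Q+1})$, however long training lasts. Without any trust, $\exp(\widetilde O(1+\cI))$ rounds suffice to visit an $\eps$-stationary point, and $\exp(\Omega(\cI))$ are necessary. An exponential lower bound persists for strongly convex problems whose solution is exactly identifiable. Thus redundancy, the known necessary and sufficient condition for exact fault tolerance, does not make fault tolerance efficient.
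\end{abstract}

\section{Introduction}

Muon \citep{jordan} trains a network by orthogonalizing a momentum matrix. Its step minimizes a linear model over an operator-norm ball, which places it in one family with normalized and sign-based methods \citep{pethick,kovalev}. When training is spread over many workers, some of them may be \emph{Byzantine} and send arbitrary messages. \citet{source} combine Muon with robust aggregation of worker momenta and prove convergence in an arbitrary norm.

Their guarantees share two restrictions with the Euclidean theory. Suppose that the honest gradients deviate from their mean by at most $\zeta+B\|\nabla f\|$ in root mean square. Then convergence is only to a \emph{floor} of order $\sqrt\delta\,\zeta$, and only below the \emph{breakdown point} $\delta B^2\asymp1$. Both restrictions are necessary for a method that relies on the workers alone and returns one point \citep{bucketing,allouah}. Recent work sharpens the floor and the speed of convergence to it \citep{shi,ruan}. The restrictions remain the main obstacle in the subject, since no amount of computation or communication removes them.

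The impossibility proofs exhibit two problems that the server cannot tell apart. This shows that the server lacks at least one bit. It does not show how many bits it lacks. In a non-convex problem the adversary can create a new ambiguity at every step, so the deficit might grow with the length of training. The size of the deficit matters for each of the three known ways around the impossibility.

\emph{Trusted validation.} Zeno \citep{zeno}, FLTrust \citep{fltrust}, ByGARS \citep{bygars} and MeritFed \citep{meritfed} give the server a trusted loss or gradient, and consult it in every round. The last two learn aggregation weights from it and are the closest algorithms to ours. We know of no result that determines how much trusted information is needed.

\emph{Lists.} A method may return several candidates and leave the choice to a final evaluation, as checkpoint selection does. This is the list-decodable model of \citet{csv}. For Gaussian mean estimation, \citet{cckl} show that longer lists buy higher accuracy.

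\emph{Redundancy.} For convex problems, \citet{gv} show that exact recovery is possible if and only if every set of $(1-2\delta)n$ honest workers determines the solution. Their general algorithm needs the entire loss functions and searches over subsets of workers. The efficient gradient filter analyzed by \citet{lgv} needs $\delta$ times the condition number to be small.

We show that the deficit is $\cI=\delta(B^2+\zeta^2/\eps^2)$ bits, up to logarithmic factors that disappear when $B=0$, and we derive the consequences for all three approaches. The existing theory is the regime $\cI\lesssim1$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Reaching $\|\nabla f\|_*\le\eps$ with exact honest gradients. Here $K_\eps=\lceil8L\Delta/\eps^2\rceil$, and $\widetilde O$ hides logarithms of $K_\eps$ and $\cI$. The lower bounds require enough workers and dimensions and are meant for $\cI$ above a constant.}\label{tab}
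\begin{tabular}{@{}llll@{}}
\toprule
Setting & Range & Upper bound & Lower bound\\
\midrule
No trust, one output (prior work) & $\cI\lesssim1$ & $O(K_\eps)$ rounds & impossible if $\cI\gg1$\\
Trusted bits, $B=0$ & any $\cI$ & $O(\cI)$ bits & $\Omega(\cI)$ bits\\
Trusted bits & any $\cI$ & $\widetilde O(1+\cI)$ bits & $\Omega(\cI)$ bits\\
No trust, list, $B=0$ & any $\cI$ & $2^{O(1+\cI)}K_\eps$ rounds & $2^{\Omega(\cI)}$ points\\
No trust, list & any $\cI$ & $(2K_\eps)^{O(1+\cI)}$ rounds & $2^{\Omega(\c I)}$ points\\
No trust, one output, redundant, $\zeta=0$ & any $B$ & $(2K_\eps+B)^{O(1+\delta B^2)}$ rounds & $2^{\Omega(\delta B^2)}$ rounds\\
\bottomrule
\end{tabular}
\end{table}

\section{Contribution}
\begin{itemize}
\item We give an aggregator for Byzantine-Robust Muon that asks $Q$ yes/no questions about the loss in the whole run. It divides the Byzantine heterogeneity and noise terms by $\sqrt{Q+1}$, for non-convex and star-convex objectives (Theorems~\ref{thm:nc} and~\ref{thm:sc}).
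\item We remove the breakdown condition. For every $B$ and $\zeta$, a variant with checkpoints reaches accuracy $\eps$ in $O(K_\eps+\cI)$ rounds using $\widetilde O(1+\cI)$ comparisons (Theorem~\ref{thm:rel}).
\item We prove matching lower bounds against arbitrary trusted advice and unlimited communication. They determine the optimal floor in the Muon geometry for every $Q$, including its dependence on the rank (Theorem~\ref{thm:lb}).
\item We determine the complexity without trust, up to a logarithm in the exponent. Redundant over-parameterized problems can be solved in polynomially many rounds at any constant multiple of the breakdown point (Theorem~\ref{thm:blind}). Exponential growth in $\delta B^2$ is unavoidable, even for convex losses (Theorem~\ref{thm:red}).
\end{itemize}
The deficit does not accumulate because the set of honest workers is fixed. Its relative entropy from the uniform weights is $O(\delta)$, and each detected aggregation error uses up a definite share of that budget.

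Several tools are borrowed. The aggregator is a weighted form of centered clipping \citep{history}. The update is a multiplicative-weights rule with a second-order correction \citep{cms}, applied at random times as in label-efficient prediction \citep{cls}. Updating only after an error follows \citet{hr}. The last lower bound uses the classical difficulty of finding a long spike of a convex body \citep{brieden}.

\section{Preliminaries}
There are $n$ workers, of which an unknown fixed set $\cG$ of size $G\ge(1-\delta)n$ is honest. On a finite-dimensional inner product space $\cX$ we consider
\[
\min_{x\in\cX}\ f(x):=\frac1G\sum_{i\in\cG}f_i(x),\qquad f(x^0)-\inf f\le\Delta .
\]
In each round the server broadcasts a point and every worker replies. Byzantine workers know the problem and the whole history, including the current honest replies, but not future random draws. We assume that $\delta n$ is a positive integer and that $\delta\le1/3$. Replacing $1/3$ by another constant below $1/2$ changes only numerical constants.

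\paragraph{Non-Euclidean geometry.}
Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $\kappa$ satisfy $\|z\|_*\le\kappa\|z\|_2$. Write $\lmo(m)\in\arg\min_{\|d\|\le1}\ip md$. For Muon on $r\times d$ matrices with $r\le d$, these are the operator and nuclear norms, $\kappa=\sqrt r$, and $-\lmo(m)$ is the polar factor of $m$. The server compares messages in a \emph{working norm} $|\cdot|$, which is either $\kappa\|\cdot\|_2$ or $\|\cdot\|_*$. In both cases
\[
\|z\|_*\le|z|\le\kappa\|z\|_2 .
\]

\paragraph{Assumptions.}
\begin{assumption}[Smoothness]\label{a:smooth}
$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.
\end{assumption}
Let $\tilde L$ be the corresponding constant with $|\cdot|$ on the left. It matters only when momentum is used. In the Muon geometry $\tilde L\le\kappa L$, and $\tilde L=L$ if $|\cdot|=\|\cdot\|_*$.

\begin{assumption}[Stochastic gradients]\label{a:noise}
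Honest worker $i$ computes $g_i^k=\nabla f_i(x^k)+\xi_i^k$. Given the past, the $\xi_i^k$ are independent across workers, have mean zero, and satisfy $\E\|\xi_i^k\|_2^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[$(B,\zeta)$-heterogeneity]\label{a:het}
For all $x$,
\[
\Big(\frac1G\sum_{i\in\cG}|\nabla f_i(x)-\nabla f(x)|^2\Big)^{1/2}\le\zeta+B\|\nabla f(x)\|_* .
\]
\end{assumption}
The second-moment setting of \citet{source} is the case $|\cdot|=\kappa\|\cdot\|_2$, $B=0$, $\zeta=\kappa\zeta_2$.

\paragraph{Trusted information.}
A \emph{comparison} is a truthful answer to the question ``is $f(y)-f(x)\ge t$?''. We use comparisons through the following interface.

\begin{definition}[Probe]\label{def:probe}
A probe at $(x,m)$ with tolerance $\nu$ is a random $v\in\cX$ such that, given the past,
\[
\E\ip v{\nabla f(x)-m}\ge|\nabla f(x)-m|-\nu,\qquad \E\ip vz^2\le2|z|^2\quad\text{for all }z .
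\]
\end{definition}

\begin{lemma}[Realizing a probe]\label{lem:probe}
Let Assumption~\ref{a:smooth} hold.
\begin{enumerate}
\item[(a)] If $|\cdot|=\kappa\|\cdot\|_2$, one comparison gives a probe with any prescribed tolerance $\nu>0$.
\item[(b)] Let $\hat g$ be a fresh trusted estimate of $\nabla f(x)$. For either working norm, $\hat g$ gives a probe with $\nu=2\E|\hat g-\nabla f(x)|$. If $|\cdot|=\kappa\|\cdot\|_2$, one bit about $\hat g$ suffices.
\end{enumerate}
\end{lemma}

\section{Robust Non-Euclidean Optimization Below the Floor}

\subsection{Algorithm Description}
The server keeps a positive probability vector $w$ over the workers. Given messages $z_1,\dots,z_n$ and a radius $\lambda>0$, it computes
\begin{equation}\label{eq:agg}
c\in\arg\min_u\sum_{i=1}^n|u-z_i|,\qquad
y_i=\min\Big\{1,\frac\lambda{|z_i-c|}\Big\}(z_i-c),\qquad
\Agg(w,\lambda)=c+\sum_{i=1}^nw_iy_i .
\end{equation}
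We set $y_i=0$ if $z_i=c$, and $\Agg(w,0)=c$. After a probe $v$, the new weights $\Upd(w,\lambda,v)$ are proportional to $w_i\phi_i$, where
\begin{equation}\label{eq:upd}
\phi_i=\exp\Big(\psi\Big(\frac{\ip v{y_i}}{4\lambda}\Big)\Big)\Big(1-\frac{|y_i|^2}{2\lambda^2}\Big),
\qquad\psi(u)=\max\{-1,\min\{u,1\}\}.
\end{equation}
The first factor favors workers whose messages would have corrected the aggregate. The second offsets the advantage of sending a large message. A subscript $k$ on $\Agg$ or $\Upd$ refers to the messages of round $k$. Algorithm~\ref{alg:1} is the method of \citet{source} with this aggregator.

\begin{algorithm}[ht]
\caption{Byzantine-Robust Muon with $Q$ Probes}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x^0$, radius $\eta$, momentum weight $\alpha\in(0,1]$, weight decay $\beta\in[0,1)$, clipping radius $\lambda$, block length $\ell$; set $K=(Q+1)\ell$ and $w=(1/n,\dots,1/n)$
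\FOR{$k=0,\dots,K-1$}
\STATE Honest worker $i$ sends $m_i^k=(1-\alpha)m_i^{k-1}+\alpha g_i^k$, with $m_i^0=g_i^0$
\STATE $m^k\leftarrow\Agg_k(w,\lambda)$ and $x^{k+1}\leftarrow(1-\beta)x^k+\eta\lmo(m^k)$
\IF{$\ell$ divides $k+1$ and $k+1<K$}
\STATE Draw $t$ uniformly from the last $\ell$ rounds and obtain a probe $v$ at $(x^t,m^t)$
\STATE $w\leftarrow\Upd_t(w,\lambda,v)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Relative heterogeneity.}
When $B>0$ the right clipping radius depends on the unknown gradient norm. Algorithm~\ref{alg:2} therefore clips at a weighted quantile and discards any block of steps that fails to lower the loss enough. It then finds the failed step and the size of the aggregation error there. For the latter it uses a \emph{norm test} at level $\tau$, which must answer yes if $|\nabla f(x)-m|\ge4\tau$ and no if $|\nabla f(x)-m|\le2\tau$. Appendix~\ref{apx:rel} implements this test with comparisons. The parameters are
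\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=1+B+\zeta/\eps,\qquad M=\lceil\delta\Lambda^2\rceil,\qquad \ell=\lceil K_\eps/M\rceil,\qquad \eta=\eps/(2L),\\
p=10^{-6}\Lambda^{-2},\qquad \nu=\eps/1000,\qquad \tau_j=2^j\eps/16,\qquad J=\lceil\log_2(16K_\eps)\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Byzantine-Robust Muon with Checkpoints}\label{alg:2}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} parameters~\eqref{eq:par}; the checkpoint is $x^0$ and $w=(1/n,\dots,1/n)$
\LOOP
\STATE From the checkpoint take $\ell$ steps $x^{k+1}=x^k+\eta\lmo(m^k)$. Here $m^k=\Agg_k(w,\lambda_k)$ aggregates the reported gradients $z_i$, and $\lambda_k\ge0$ is smallest with $\sum_{i:|z_i-c|>\lambda_k}w_i\le p$
\IF{$f$ decreased by at least $\ell\eta\eps/4$}
\STATE Move the checkpoint to the last iterate
\ELSE
\STATE Find by bisection a step $k$ of this block with $f(x^{k+1})>f(x^k)-\eta\eps/4$
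\STATE If the norm test for $(x^k,m^k)$ answers no at $\tau_0$, {\bfseries return} $x^k$
\STATE Find by bisection $j\le J$ with answer yes at $\tau_j$ and, unless $j=J$, no at $\tau_{j+1}$
\STATE Set $\lambda=\tau_j/p$, obtain a probe $v$ at $(x^k,\Agg_k(w,\lambda))$, and set $w\leftarrow\Upd_k(w,\lambda,v)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}
All proofs are in the appendices. For Algorithm~\ref{alg:1} we take $\zeta>0$ and set
\[
\bar\sigma=\kappa\sigma\sqrt{\alpha+\frac1{\alpha K}},\qquad
\lambda=(\zeta+\bar\sigma)\sqrt{\frac{20(Q+1)}\delta},
\]
\[
\cE=\nu+\frac{3(1-\alpha)\tilde L\eta}\alpha+\frac{2\bar\sigma}{\sqrt G}+45(\zeta+\bar\sigma)\sqrt{\frac\delta{Q+1}} .
\]

\begin{theorem}[Non-convex case]\label{thm:nc}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold with $B=0$. Algorithm~\ref{alg:1} with $\beta=0$ and probes of tolerance $\nu$ satisfies
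\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|_*\le\frac\Delta{\eta K}+\frac{L\eta}2+2\cE .
\]
\end{theorem}
At $Q=0$ this gives the floor $\kappa\sqrt\delta\,\zeta_2$ of \citet{source}. A fixed budget of $Q$ comparisons lowers it by the factor $\sqrt{Q+1}$ for every $K$. With $\alpha=1$ and minibatches large enough that $\bar\sigma\le\min\{\zeta,\eps\sqrt G\}$, accuracy $O(\eps)$ takes $O(K_\eps+\cI)$ rounds and $O(\cI)$ comparisons. The number of comparisons does not depend on $L$, $\Delta$ or $n$.

The trusted source may be noisy. If validation samples give unbiased gradients of $f$ with variance $\sigma_{\rm val}^2$, then by Lemma~\ref{lem:probe}(b) each probe needs $O(1+\kappa^2\sigma_{\rm val}^2/\eps^2)$ fresh samples.

\begin{theorem}[Star-convex case]\label{thm:sc}
In addition, let $f$ be star-convex about a minimizer $x^*$, so that $f(x)-f(x^*)\le\ip{\nabla f(x)}{x-x^*}$ for all $x$. Let $\|x^0\|,\|x^*\|\le R$, $\beta\in(0,1)$, $\eta=\beta R$, and let $K$ be even. Then Algorithm~\ref{alg:1} satisfies
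\[
\frac2K\sum_{k=K/2+1}^{K}\E[f(x^k)-f(x^*)]\le(1-\beta)^{K/2}\Delta+2\beta LR^2+4R\cE .
\]
\end{theorem}

\begin{theorem}[Beyond the breakdown point]\label{thm:rel}
Let Assumptions~\ref{a:smooth} and~\ref{a:het} hold with $|\cdot|=\kappa\|\cdot\|_2$ and any $B,\zeta\ge0$, and let honest gradients be exact. For any $\eps>0$, with probability at least $0.8$, Algorithm~\ref{alg:2} returns $x$ with $\|\nabla f(x)\|_*\le\eps$ within
\[
O(K_\eps+\cI)\ \text{rounds}\qquad\text{and}\qquad O\big((1+\cI)\log^2(2K_\eps+\cI)\big)\ \text{comparisons}.
\]
If a norm test counts as one truthful answer, $O((1+\cI)\log(2K_\eps))$ yes/no answers suffice.
\end{theorem}

\subsection{Lower Bounds}
A \emph{$Q$-bit method} is any randomized algorithm that uses any number of rounds, receives function values and gradients from the workers, and returns a point $\hat x$. It also receives truthful answers to at most $Q$ adaptive yes/no questions. These may concern anything, including the set $\cG$.

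\begin{theorem}[Optimality]\label{thm:lb}
Consider the Muon geometry on $\R^{r\times d}$ with $d\ge6r(Q+1)$ and $\delta n\ge r+6(Q+1)$. Fix $L>0$ and a $Q$-bit method. In each case below there is a noiseless instance, with $x^0=0$ and convex $L$-smooth quadratic losses satisfying Assumption~\ref{a:het}, on which $\|\nabla f(\hat x)\|_*\ge\eps_Q$ with probability at least $1/2$.
\begin{enumerate}
\item[(a)] For $|\cdot|=\kappa\|\cdot\|_2$ and $B=0$: $\displaystyle\eps_Q=\frac\zeta{30}\sqrt{\frac\delta{Q+1}}$.
\item[(b)] For $|\cdot|=\|\cdot\|_*$ and $B=0$: $\displaystyle\eps_Q=\frac{\zeta\sqrt\delta}{30}\min\Big\{1,\sqrt{\frac r{Q+1}}\Big\}$.
\item[(c)] For $r=1$, $\zeta=0$, $\delta B^2\ge12(Q+1)$ and any $\Delta>0$: $\eps_Q=\sqrt{L\Delta}/(2B)$.
\end{enumerate}
In (a) and (b), $f(0)-f(x^*)=O(\eps_Q^2/L)$ and $\|x^*\|=\Theta(\eps_Q/L)$. Moreover, $f(\hat x)-f(x^*)\ge\eps_Q\|x^*\|/8$ with probability at least $1/2$.
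\end{theorem}
Part (a) matches the floors in Theorems~\ref{thm:nc} and~\ref{thm:sc}. Parts (a) and (c) show that $Q+1=\Omega(\cI)$ is necessary when $\eps\lesssim\sqrt{L\Delta}/(1+B)$ and $\delta n,d\gtrsim\cI$. Some condition on $n$ is needed, since $n$ questions reveal $\cG$.

Part (b) is also tight. To match it, apply Theorem~\ref{thm:nc} either with the nuclear working norm and no probes, or with comparisons and the bound $\|\cdot\|_2\le\|\cdot\|_*$. So when heterogeneity is measured in Muon's own dual norm, the floor has no rank factor, but it starts to fall only after about $r$ bits. Trusted gradients avoid this delay: by Lemma~\ref{lem:probe}(b), $Q$ exact ones give the floor $O(\zeta\sqrt{\delta/(Q+1)})$ in every norm.

\subsection{Optimization without Trust}
The server can replace trusted answers by guesses and repeat. This produces a list of candidates. The following condition, a quantitative form of the redundancy of \citet{gv}, lets the server choose among them.

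\begin{definition}[Redundancy]
The problem is $\varrho$-redundant if $\frac1n\sum_{i\in S}\|\nabla f_i(x)\|_*\ge\varrho\|\nabla f(x)\|_*$ for all $x$ and all $S\subseteq\cG$ with $|S|\ge(1-2\delta)n$.
\end{definition}

\begin{theorem}[No trusted information]\label{thm:blind}
Under the assumptions of Theorem~\ref{thm:rel}, there are algorithms using only the workers' messages that do the following with probability at least $0.98$.
\begin{enumerate}
\item[(a)] In $(2K_\eps)^{O(1+\cI)}$ rounds, produce a list of at most that many points, one of which has $\|\nabla f\|_*\le\eps$. If $B=0$, then $2^{O(1+\cI)}K_\eps$ rounds and $2^{O(1+\cI)}$ points suffice.
\item[(b)] If $\zeta=0$ and the problem is $\varrho$-redundant with $0<\varrho\le1$, return a single point with $\|\nabla f\|_*\le\eps$ in $\big(2K_\eps(1+B)/\varrho\big)^{O(1+\delta B^2)}$ rounds.
\end{enumerate}
\end{theorem}
The best of $N$ points can be selected with $\lceil\log_2N\rceil$ questions. Hence Theorem~\ref{thm:lb} gives the lower bound $2^{\Omega(\cI)}$ on the list size, and on the number of rounds needed to visit an $\eps$-stationary point. That argument does not apply to (b), where the workers' losses determine the solution. The last theorem shows that finding it is still hard.

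\begin{theorem}[Redundancy does not give efficiency]\label{thm:red}
Let $\delta\le1/5$, let $M\ge16$ divide $\delta n$, and put $B^2=2M/\delta$. Consider any randomized algorithm on Euclidean $\R^{2M}$ that receives all workers' values and gradients at $N$ adaptively chosen points, where
\[
N+1\le\tfrac12\exp(\delta B^2/256).
\]
There is an instance with the following properties.
\begin{enumerate}
\item[(i)] Every worker, honest or not, answers according to a fixed convex $1$-smooth loss.
\item[(ii)] The honest losses have a common minimizer $x^*$, and $f$ is $B^{-2}$-strongly convex.
\item[(iii)] Assumption~\ref{a:het} holds with $\zeta=0$, and the problem is $(1/11)$-redundant.
\item[(iv)] With probability at least $1/2$, every query and the output satisfy $\|\nabla f(x)\|_2\ge0.99\|\nabla f(0)\|_2$ and $\|x-x^*\|_2\ge0.99\|x^*\|_2$.
\end{enumerate}
\end{theorem}
By (ii) and (iii), the sum of any $(1-2\delta)n$ honest losses has $x^*$ as its only minimizer. The instance therefore satisfies the condition of \citet{gv}. Its condition number is at most $B^2$. Once $\delta$ times the condition number grows faster than the logarithm of the condition number, no algorithm has complexity polynomial in the condition number. The restriction of \citet{lgv} is thus necessary up to that logarithm, even with unlimited server computation.

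\paragraph{Scope and limitations.}
Assumption~\ref{a:het} bounds a second moment. We do not treat the weaker first-moment condition that \citet{source} also study. Theorems~\ref{thm:rel} and~\ref{thm:blind} assume exact honest gradients, and a logarithmic gap remains when $B>0$. The algorithms use known problem constants and store one block of messages. We have not optimized numerical constants and report no experiments.

\section{Conclusion}
The heterogeneity floor and the breakdown point both mark the place where the server starts to lack information, and the amount it lacks is $\widetilde\Theta(\delta(B^2+\zeta^2/\eps^2))$ bits. A trusted source can supply these bits through loss comparisons, at an additive cost in rounds. Without one, the cost is exponential in the same quantity, even when the solution is identifiable. The optimal size of a single reused validation set remains open.

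\appendix

\section{Analysis of the Aggregator}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Put $e=\nabla f(x)-m$.

(a) Draw $\gamma\sim\mathcal N(0,I)$. Let $s=1$ if $f(x+h\gamma)-f(x)\ge h\ip m\gamma$, and $s=-1$ otherwise. Set $v=\kappa\sqrt{\pi/2}\,s\gamma$. Then $\E\ip vz^2=\frac\pi2|z|^2$. By smoothness, $s$ is the sign of $\ip e\gamma+\omega$ for a remainder with $|\omega|\le Lh\|\gamma\|^2/2$. Hence $s\ip e\gamma\ge|\ip e\gamma|-2|\omega|$. Since $\E|\ip e\gamma|=\sqrt{2/\pi}\,\|e\|_2$, the tolerance is $\kappa\sqrt{\pi/2}\,Lh\,\E\|\gamma\|^2$. This is at most $\nu$ for small $h>0$.

(b) Choose $v$ with $\ip v{\hat g-m}=|\hat g-m|$ and $|\ip vz|\le|z|$ for all $z$. Then $\ip ve\ge|e|-2|\hat g-\nabla f(x)|$. For the one-bit version, use the $v$ of (a) with $s$ the sign of $\ip{\hat g-m}\gamma$. The same calculation applies with $\omega=\ip{\hat g-\nabla f(x)}\gamma$.
\end{proof}

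Let $w^*$ be the uniform distribution on $\cG$. Our potential is the relative entropy
\[
\Phi(w)=\sum_{i\in\cG}w_i^*\ln\frac{w_i^*}{w_i}\ge0 .
\]
At the uniform weights it equals $\ln(n/G)\le-\ln(1-\delta)\le5\delta/4$.

\begin{lemma}[Gain from one probe]\label{lem:gain}
Fix $x$, $w$, $\lambda>0$ and messages $z_1,\dots,z_n$. Let $\bar z=\frac1G\sum_{i\in\cG}z_i$ and $D^2=\frac1G\sum_{i\in\cG}|z_i-\bar z|^2$. Let $m=\Agg(w,\lambda)$, let $v$ be a probe at $(x,m)$, and let $w^+=\Upd(w,\lambda,v)$. Then
\[
\E[\Phi(w)-\Phi(w^+)]\ge
\frac{|\nabla f(x)-m|-\nu-\sqrt2\,|\bar z-\nabla f(x)|}{4\lambda}
+\frac1{17}\sum_{i=1}^nw_i\frac{|y_i|^2}{\lambda^2}-\frac{25D^2}{\lambda^2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1 (center and clipping).}
For honest $i$ we have $|c-z_i|\ge|c-\bar z|-|z_i-\bar z|$. For the others we have $|c-z_i|\ge|z_i-\bar z|-|c-\bar z|$. Substituting into $\sum_i|c-z_i|\le\sum_i|\bar z-z_i|$ gives $(2G-n)|c-\bar z|\le2GD$. Since $n\le3G/2$, this yields $|c-\bar z|\le4D$, and so
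\begin{equation}\label{eq:center}
\sum_iw_i^*|z_i-c|^2\le25D^2 .
\end{equation}
Let $b=\bar z-c-\sum_iw_i^*y_i$ be the clipping bias. The inequality $(a-\lambda)_+\le a^2/(4\lambda)$ gives $|b|\le25D^2/(4\lambda)$.

\emph{Step 2 (the update).}
Put $u_i=\ip v{y_i}/(4\lambda)$ and $t_i=|y_i|^2/\lambda^2\in[0,1]$. Definition~\ref{def:probe} gives $\E u_i^2\le t_i/8$. For all real $u$ and all $t\in[0,1]$,
\[
\psi(u)\ge u-u^2,\qquad \mathrm e^{-1}\le \mathrm e^{\psi(u)}\le1+u+u^2,\qquad\ln(1-t/2)\ge-t\ln2 .
\]
Therefore
\[
\E\ln\phi_i\ge\E u_i-\Big(\frac18+\ln2\Big)t_i,\qquad
\E\phi_i\le1+\E u_i+\frac{t_i}8-\frac{t_i}{2\mathrm e}\le1+\E u_i-\frac{t_i}{17}.
\]
Now $\Phi(w)-\Phi(w^+)=\sum_iw_i^*\ln\phi_i-\ln\sum_iw_i\phi_i$. Using $\ln a\le a-1$ and~\eqref{eq:center},
\[
\E[\Phi(w)-\Phi(w^+)]\ge\frac1{4\lambda}\E\Big\langle v,\sum_i(w_i^*-w_i)y_i\Big\rangle
+\frac1{17}\sum_iw_it_i-\Big(\frac18+\ln2\Big)\frac{25D^2}{\lambda^2}.
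\]

\emph{Step 3 (the linear term).}
We have $\sum_i(w_i^*-w_i)y_i=(\nabla f(x)-m)+(\bar z-\nabla f(x))-b$. Apply the first probe inequality to the first summand. Apply $\E\ip vz\ge-\sqrt2|z|$ to the other two. The claim follows because $\frac18+\ln2+\frac{\sqrt2}{16}<1$.
\end{proof}

\section{Analysis for Non-Convex and Star-Convex Functions}

Write $e^k=\nabla f(x^k)-m^k$. Let $\bar m^k$ and $D_k$ be the quantities $\bar z$ and $D$ of Lemma~\ref{lem:gain} for the messages of round $k$.

\begin{lemma}[Average aggregation error]\label{lem:avg}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold with $B=0$. If the iterates of Algorithm~\ref{alg:1} satisfy $\|x^{k+1}-x^k\|\le2\eta$, then $\frac1K\sum_{k<K}\E|e^k|\le\cE$.
\end{lemma}
\begin{proof}
\emph{Step 1 (telescoping).}
For the analysis only, add a probe and an update after the last block. The weights are constant within a block, and the probed round is drawn after the block ends. We may therefore condition on the history up to the end of a block and average Lemma~\ref{lem:gain} over its rounds. The potential drops by at most $5\delta/4$ over all $Q+1$ blocks. Discarding the nonnegative middle term of the lemma gives
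\begin{equation}\label{eq:tel}
\frac1K\sum_{k<K}\E|e^k|\le\nu+\frac{\sqrt2}K\sum_{k<K}\E|\bar m^k-\nabla f(x^k)|
+\frac{5\delta\lambda}{Q+1}+\frac{100}{\lambda K}\sum_{k<K}\E D_k^2 .
\end{equation}

\emph{Step 2 (momentum).}
For honest $i$ we have $m_i^k=\sum_{t\le k}a_{k,t}\nabla f_i(x^t)+N_i^k$, where $N_i^k=\sum_{t\le k}a_{k,t}\xi_i^t$. The coefficients are $a_{k,0}=(1-\alpha)^k$ and $a_{k,t}=\alpha(1-\alpha)^{k-t}$ for $t\ge1$. They satisfy
\[
\sum_ta_{k,t}=1,\qquad\sum_ta_{k,t}(k-t)\le\frac{1-\alpha}\alpha,\qquad
\frac1K\sum_{k<K}\sum_ta_{k,t}^2\le\alpha+\frac1{\alpha K}.
\]
The noise terms are orthogonal in $L^2$ across rounds and workers. With $|\cdot|\le\kappa\|\cdot\|_2$ and the step bound, this gives
\[
\frac1K\sum_{k<K}\E|\bar m^k-\nabla f(x^k)|\le\frac{2(1-\alpha)\tilde L\eta}\alpha+\frac{\bar\sigma}{\sqrt G}.
\]
Centering does not increase a Euclidean second moment. So Minkowski's inequality and Assumption~\ref{a:het} give $D_k\le\zeta+\kappa(\frac1G\sum_{i\in\cG}\|N_i^k\|_2^2)^{1/2}$. Hence $\frac1K\sum_{k<K}\E D_k^2\le(\zeta+\bar\sigma)^2$.

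With our choice of $\lambda$, the last two terms of~\eqref{eq:tel} sum to at most $2\sqrt{500}\,(\zeta+\bar\sigma)\sqrt{\delta/(Q+1)}$. Since $2\sqrt{500}<45$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
We have $\ip{\nabla f(x^k)}{\lmo(m^k)}\le-\|m^k\|_*+\|e^k\|_*\le-\|\nabla f(x^k)\|_*+2|e^k|$. Smoothness gives the standard descent inequality
\begin{equation}\label{eq:descent}
f(x^{k+1})\le f(x^k)-\eta\|\nabla f(x^k)\|_*+2\eta|e^k|+L\eta^2/2 .
\end{equation}
Sum over $k$, divide by $\eta K$, and apply Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Put $s^k=R\lmo(m^k)$, so that $x^{k+1}-x^k=\beta(s^k-x^k)$. By induction $\|x^k\|\le R$, and so $\|x^{k+1}-x^k\|\le2\eta$. Since $\ip{m^k}{s^k-x^*}\le0$, we have $\ip{\nabla f(x^k)}{s^k-x^*}\le2R|e^k|$. Let $F_k=f(x^k)-f(x^*)$. Smoothness and star-convexity give
\[
F_{k+1}\le(1-\beta)F_k+2\beta R|e^k|+2\beta^2LR^2 .
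\]
Unrolling yields $F_k\le(1-\beta)^k\Delta+2\beta LR^2+2R\sum_{t<k}\beta(1-\beta)^{k-1-t}|e^t|$. When we sum over $K/2<k\le K$, the coefficient of each $|e^t|$ is at most $2R$. Multiply by $2/K$ and apply Lemma~\ref{lem:avg}.
\end{proof}

\section{Analysis under Relative Heterogeneity}\label{apx:rel}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
In Steps 1--4 we assume that all norm tests are answered correctly.

\emph{Step 1 (accepted blocks).}
Each accepted block lowers $f$ by at least $\ell\eps^2/(8L)$. There are therefore at most $K_\eps/\ell\le M$ of them. Every checkpoint has $f\le f(x^0)$. The bound $\|\nabla f\|_*^2\le2L(f-\inf f)$ shows that its gradient norm is at most $\eps\sqrt{K_\eps}/2$. A block has length $\ell\le K_\eps$ and $L\eta=\eps/2$, so every iterate satisfies
\begin{equation}\label{eq:cap}
\|\nabla f(x^k)\|_*\le\eps K_\eps\le\tau_J .
\end{equation}

\emph{Step 2 (rejected blocks).}
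In a rejected block, $f(x^k)+k\eta\eps/4$ is larger at the end than at the start. Bisection with $\lceil\log_2\ell\rceil$ comparisons finds one step on which it increases. For that step,~\eqref{eq:descent} gives
\begin{equation}\label{eq:fail}
\|\nabla f(x^k)\|_*<2|e^k|+\eps/2 .
\end{equation}
If the test at $\tau_0$ answers no, then $|e^k|<\eps/4$ and the returned point is $\eps$-stationary.

Otherwise let $\tau=\tau_j\ge\eps/16$ be the level found, so that $|e^k|>2\tau$. If $j<J$, then $|e^k|<8\tau$, and~\eqref{eq:fail} gives $\|\nabla f(x^k)\|_*\le24\tau$. If $j=J$, the same bound follows from~\eqref{eq:cap}. Assumption~\ref{a:het} now gives $D\le24\Lambda\tau$. With $\lambda=\tau/p$,
\begin{equation}\label{eq:small}
\frac{25D^2}{\lambda^2}\le14400\Lambda^2p^2=0.0144\,p,\qquad\frac\nu{4\lambda}\le0.004\,p .
\end{equation}

\emph{Step 3 (every update makes progress).}
Apply Lemma~\ref{lem:gain} with $\bar z=\nabla f(x^k)$ and $m=\Agg_k(w,\lambda)$. There are two cases.

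If $\lambda_k\le\lambda$, the two clipping radii act differently only on workers of total weight at most $p$. Then $|m-m^k|\le p\lambda=\tau$, and so $|\nabla f(x^k)-m|/(4\lambda)\ge p/4$.

If $\lambda_k>\lambda$, then by minimality of $\lambda_k$ the workers with $|z_i-c|>\lambda$ have total weight above $p$. They all have $|y_i|=\lambda$, so the middle term of the lemma is at least $p/17$.

In both cases, by~\eqref{eq:small}, the conditional expected decrease of $\Phi$ is at least $p/17-0.0184\,p\ge p/25$.

\emph{Step 4 (counting).}
Let $U$ be the number of updates. Since $\Phi\ge0$, Step 3 gives $\frac p{25}\sum_{u\ge1}\Prb(U\ge u)\le5\delta/4$. Hence $\E U=O(M)$. By Markov's inequality there is an absolute constant $C$ such that the algorithm returns within $CM$ blocks with probability at least $0.9$. We stop it after that many blocks in any case. Note that $M=O(1+\cI)$. The run takes at most $CM\ell=O(K_\eps+\cI)$ rounds. Each block uses $O(\log(2K_\eps))$ answers, including one for the probe by Lemma~\ref{lem:probe}(a). These two resource bounds hold for every sequence of answers, true or false.

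\emph{Step 5 (norm tests from comparisons).}
Draw $\gamma\sim\mathcal N(0,I)$ and ask whether $f(x+h\gamma)-f(x)\ge h(\ip m\gamma+3\tau/\kappa)$. With $e$ and $\omega$ as in the proof of Lemma~\ref{lem:probe}(a), the answer is yes exactly when $\kappa\ip e\gamma+\kappa\omega\ge3\tau$. Here $\kappa\ip e\gamma\sim\mathcal N(0,|e|^2)$. Choose $h$ so that $\Prb(\kappa|\omega|>\tau_0/10)\le0.01$, and let $Z$ be standard normal.
\begin{itemize}
\item If $|e|\ge4\tau$, the probability of yes is at least $\Prb(Z\ge0.775)-0.01>0.2$.
\item If $|e|\le2\tau$, it is at most $\Prb(Z\ge1.45)+0.01<0.1$.
\end{itemize}
Repeat $O(\log(2K_\eps+\cI))$ times and compare the frequency of yes with $0.15$. By Hoeffding's inequality and a union bound, all $O(M\log(2K_\eps))$ tests are correct with probability at least $0.9$. The run agrees until the first error with a run in which wrong answers are corrected. The overall success probability is therefore at least $0.8$.
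\end{proof}

\section{Guarantees without Trust}

\begin{lemma}[Guessing the answers]\label{lem:guess}
Suppose an algorithm uses at most $T$ rounds and $Q$ yes/no answers on every answer sequence. Suppose that with true answers it returns an $\eps$-stationary point with probability at least $1/2$ against every adversary. Run it $2^{Q+3}$ times with fresh fair coins as answers. Then with probability at least $0.98$ some run returns an $\eps$-stationary point.
\end{lemma}
\begin{proof}
Pad the algorithm to ask exactly $Q$ questions, and condition on the earlier runs. Each coin equals the true answer with probability $1/2$, whatever has happened before. Thus all coins are correct with probability $2^{-Q}$. Given this event, the run has the law of a run with true answers. It therefore succeeds with probability at least $2^{-Q-1}$. All runs fail with probability at most $\mathrm e^{-4}<0.02$.
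\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
(a) Apply Lemma~\ref{lem:guess} to the stopped Algorithm~\ref{alg:2} from Step 4 above. Take each norm test to be the single question ``is $|e^k|\ge3\tau$?''. This gives $Q=O((1+\cI)\log(2K_\eps))$ and $T=O(K_\eps+\cI)$.

If $B=0$, we may assume $\zeta\ge\eps$, which increases $\cI$ by at most $\delta$. Use Algorithm~\ref{alg:1} with $\alpha=1$, $\eta=\eps/(4L)$ and $\nu=\eps/16$, and return a uniformly random iterate. For suitable $Q=O(\cI)$ and $K=O(K_\eps+\cI)$, Theorem~\ref{thm:nc} bounds the expected gradient norm by $\eps/2$. Markov's inequality then supplies the hypothesis of Lemma~\ref{lem:guess}.

(b) Apply (a) with accuracy $\varrho\eps/(1+B)$ and query the workers at each listed point $x$. Let $\chi(x)$ be $1/n$ times the sum of the $(1-\delta)n$ smallest dual norms of the replies. At least $(1-2\delta)n$ of these replies are honest, and their sum is at most the sum over all honest workers. Hence
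\[
\varrho\|\nabla f(x)\|_*\le\chi(x)\le\frac1G\sum_{i\in\cG}\|\nabla f_i(x)\|_*\le(1+B)\|\nabla f(x)\|_* .
\]
The listed point with the smallest $\chi$ is $\eps$-stationary.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{Step 1 (hidden signs).}
Let $M=6(Q+1)$ in cases (a) and (c), and $M=r\lceil6(Q+1)/r\rceil$ in case (b). Then $M\le\delta n$, so $g=\lfloor\delta n/M\rfloor$ satisfies $\delta n/2\le gM\le\delta n$. Form $2M$ disjoint groups of $g$ workers, labeled $(j,s)$ with $j\le M$ and $s=\pm1$. Draw $\theta\in\{\pm1\}^M$ uniformly and declare the groups $(j,-\theta_j)$ Byzantine. Thus $G=n-gM$.

Every worker will answer according to a loss that does not depend on $\theta$. Once its coins are fixed, the method therefore has at most $2^Q$ possible outputs. For fixed $y\in\R^M$, Hoeffding's inequality shows that fewer than $M/4$ indices have $\theta_jy_j\le0$ with probability at most $\mathrm e^{-M/8}$. Since $2^Q\mathrm e^{-M/8}\le1/2$, every fixed map $y:\cX\to\R^M$ satisfies
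\begin{equation}\label{eq:signs}
\Prb\big(\theta_j\,y_j(\hat x)\le0\text{ for at least }M/4\text{ indices }j\big)\ge1/2 .
\end{equation}
By averaging, the same bound holds for some fixed $\theta$.

\emph{Step 2 (directions for (a) and (b)).}
In case (a), let $E_j$ equal $(\sqrt M/r)I_r$ on the $j$th block of $r$ columns and zero elsewhere. In case (b), let $E_j$ have the single nonzero entry $\sqrt{M/r}$, placed in column $j$, with each row used $M/r$ times. In both cases the $E_j$ are orthogonal with $\|E_j\|_2^2=M/r$, and every sum $\sum_j\pm E_j$ has all $r$ singular values equal to $M/r$. Testing against these sums gives
\begin{equation}\label{eq:l1}
\|Y\|_*\ge\frac rM\sum_j|\ip Y{E_j}|\qquad\text{for all }Y .
\end{equation}
The working norm $W=|E_j|$ equals $\sqrt M$ in (a) and $\sqrt{M/r}$ in (b).

\emph{Step 3 (losses for (a) and (b)).}
Group $(j,s)$ has the loss $\frac L{2r}\|x\|_2^2-hs\ip{E_j}x$. All other workers have the loss $\frac L{2r}\|x\|_2^2$. These are $L$-smooth because $\|x\|_*\le r\|x\|$. The honest linear terms have root mean square $hW\sqrt{gM/G}$, and centering at most doubles it. Choose $h$ so that $2hW\sqrt{gM/G}=\zeta$. Then Assumption~\ref{a:het} holds, and
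\[
\nabla f(x)=\frac Lrx-\frac\Gamma M\sum_j\theta_jE_j,\qquad
\Gamma=\frac{ghM}G=\frac\zeta{2W}\sqrt{\frac{gM}G}\ge\frac{\zeta\sqrt\delta}{2\sqrt2\,W}.
\]
Apply~\eqref{eq:signs} with $y_j(x)=\ip x{E_j}$. Each index with $\theta_jy_j\le0$ contributes at least $\Gamma/M$ to~\eqref{eq:l1} with $Y=\nabla f(\hat x)$. So $\|\nabla f(\hat x)\|_*\ge\Gamma/4$ with probability at least $1/2$. We have $W^2=6(Q+1)$ in (a) and $W^2\le7\max\{1,(Q+1)/r\}$ in (b). Since $8\sqrt{14}<30$, it follows that $\Gamma/4\ge\eps_Q$. The same formulas give $\Gamma=O(\eps_Q)$.

Finally, $\|x^*\|=\Gamma/L$ and $f(0)-f(x^*)=\Gamma^2/(2L)$. On the event above,
\[
f(\hat x)-f(x^*)=\frac r{2L}\|\nabla f(\hat x)\|_2^2\ge\frac{\|\nabla f(\hat x)\|_*^2}{2L}\ge\frac{\eps_Q\|x^*\|}8 .
\]

\emph{Step 4 (case (c)).}
Group $(j,s)$ has the loss $\frac L2(x_j-sR)^2$, and all other workers have loss zero. Then
\[
\frac1G\sum_{i\in\cG}\|\nabla f_i\|_2^2=\frac Gg\|\nabla f\|_2^2,\qquad \frac Gg\le\frac{2M}\delta\le B^2,
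\]
so Assumption~\ref{a:het} holds with $\zeta=0$. Choose $R$ so that $f(0)=\Delta$. Then $\|\nabla f(0)\|_2^2=2L\Delta g/G\ge2L\Delta/B^2$. By~\eqref{eq:signs} with $y_j(x)=x_j$, we have $\|\nabla f(\hat x)\|_2\ge\frac12\|\nabla f(0)\|_2\ge\eps_Q$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
All norms in this proof are Euclidean. One set of workers proposes exponentially many solutions. The remaining workers recognize the true one, but only from a query that is already correlated with it.

\emph{Step 1 (construction).}
Write $x=(x_1,\dots,x_M)$ with $x_j\in\R^2$. Let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum zero. Draw $\theta\in\{1,2,3\}^M$ uniformly and put $x_j^*=-2a_{\theta_j}$. Then $\|x^*\|=2\sqrt M$, and $\ip{a_s}{x_j^*}=1$ for $s\ne\theta_j$.

Let $g=\delta n/M$. For each pair $(j,s)$ there are $g$ \emph{equation workers} with the loss $\frac12(\ip{a_s}{x_j}-1)^2$. Those with $s=\theta_j$ are Byzantine, and there are exactly $\delta n$ of them. The other $(1-3\delta)n$ workers are honest \emph{checkers} with the loss $\frac12\operatorname{dist}(x,C)^2$, where
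\[
C=\operatorname{conv}\big(\{z:\|z\|\le r_0\}\cup\{x^*\}\big),\qquad r_0=\sqrt M/4 .
\]
All these losses are convex and $1$-smooth and satisfy $\|\nabla f_i\|^2=2f_i$. The honest ones vanish at $x^*$.

\emph{Step 2 (curvature and heterogeneity).}
The matrix $\sum_{s\ne\theta_j}a_sa_s^\top$ has eigenvalues $1/2$ and $3/2$. The equation workers therefore contribute to $f$ a quadratic with minimizer $x^*$ and Hessian between $\mu I$ and $3\mu I$, where $\mu=g/(2G)$. We have $B^{-2}\le\mu\le2\delta/(3M)$. Strong convexity gives
\[
\frac1G\sum_{i\in\cG}\|\nabla f_i\|^2=2f\le\|\nabla f\|^2/\mu\le B^2\|\nabla f\|^2 .
\]
This proves (i), (ii) and the heterogeneity claim. Also, block $j$ of $\nabla f(0)$ is $(g/G)a_{\theta_j}$, so $\|\nabla f(0)\|=\mu\|x^*\|$.

\emph{Step 3 (redundancy).}
Fix $x$, let $y$ be its projection on $C$, and put $d=\|x-y\|$. Write $y=x^*+t(z-x^*)$ with $t\in[0,1]$ and $\|z\|\le r_0$. A checker has gradient norm $d$. An honest equation worker $(j,s)$ has gradient norm
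\[
|\ip{a_s}{x_j}-1|\ge t-t\|z_j\|-\|x_j-y_j\| .
\]
A set $S\subseteq\cG$ with $|S|\ge(1-2\delta)n$ omits at most $\delta n$ honest workers. It contains at least $(1-4\delta)n\ge n/5$ checkers and at least $\delta n$ equation workers, with at most $2g$ of the latter for each $j$. By Cauchy--Schwarz,
\[
\frac1n\sum_{i\in S}\|\nabla f_i(x)\|\ge\frac d5+t\delta-\frac{2\delta}{\sqrt M}(tr_0+d)\ge\frac d{10}+\frac{t\delta}2 .
\]
On the other hand, $\|x-x^*\|\le d+\frac94t\sqrt M$. With $M\ge16$ and $\delta\le1/5$ this gives
\[
\|\nabla f(x)\|\le d+3\mu\|x-x^*\|\le\frac{41}{40}d+\frac98t\delta .
\]
Comparing the two bounds proves $(1/11)$-redundancy.

\emph{Step 4 (the solution is hidden).}
Call $x$ \emph{revealing} if $x\ne0$ and $\ip x{x^*}\ge r_0\|x\|$. At a point that is not revealing, the projection on $C$ equals the projection on the ball of radius $r_0$. This is clear if $\|x\|\le r_0$. Otherwise $C$ contains $r_0x/\|x\|$ and lies in the halfspace $\{z:\ip xz\le r_0\|x\|\}$, which gives the same conclusion. So at such a point the checkers' values and gradients are those of $\frac12(\|x\|-r_0)_+^2$, which does not depend on $\theta$.

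For a fixed unit vector $u$, the inner product $\ip u{x^*}$ is a sum of independent centered terms bounded by $2\|u_j\|$. By Hoeffding's inequality, a fixed point is revealing with probability at most
\[
\exp(-r_0^2/8)=\exp(-M/128)=\exp(-\delta B^2/256).
\]
Fix the algorithm's coins and run it with the checkers' loss replaced by $\frac12(\|x\|-r_0)_+^2$. Its $N$ queries and its output do not depend on $\theta$. With probability at least $1/2$ none of them is revealing, and then the true run is identical. By averaging, this holds for some fixed $\theta$ with probability at least $1/2$ over the coins.

A nonzero point that is not revealing makes an angle with $x^*$ whose cosine is below $1/8$. Hence every point that is not revealing satisfies $\|x-x^*\|\ge\sqrt{63/64}\,\|x^*\|\ge0.99\|x^*\|$. Finally, $\|\nabla f(x)\|\ge\mu\|x-x^*\|\ge0.99\|\nabla f(0)\|$, which proves (iv).
\end{proof}

\end{document}
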